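\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{booktabs}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\act}{\mathcal{A}}
\newcommand{\obs}{\mathcal{O}}
\newcommand{\distr}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\belief}{\mathcal{B}}
\newcommand{\reward}{\mathsf{r}}
\newcommand{\supp}{\mathrm{Supp}}
\newcommand{\limavg}{\mathsf{LimAvg}}
\newcommand{\limavgone}{\limavg_{=1}}
\newcommand{\limavghalf}{\limavg_{>\frac12}}
\newcommand{\chain}{G\!\upharpoonright_\sigma}
\newcommand{\step}[1]{\xrightarrow{#1}}
\newcommand{\good}{\mathsf{good}}
\newcommand{\bad}{\mathsf{bad}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\aut}{\mathsf{P}}
\newcommand{\para}[1]{\smallskip\noindent{\bf #1}}

\title{POMDPs under Almost-sure Semantics: A Short Proof}
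\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider partially observable Markov decision processes (POMDPs) with
rewards in $[0,1]$, in which a controller must make the long-run average
reward equal to~$1$ with probability~$1$.
Chatterjee and Chmel\'ik proved that the existence of a finite-memory
controller is EXPTIME-complete and that exponential memory suffices.
We give a short proof of this theorem.
We show that a finite-memory controller exists exactly when there is a
\emph{certificate}, which is a set of labelings of the states by $0,1,2$.
This one equivalence yields both upper bounds:
(i)~a certificate is itself a controller with at most $3^{|S|}$ memory
states, where $S$ is the state space; and
(ii)~the largest certificate is found by repeated deletion.
We also derive the two accompanying undecidability results from a single
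reduction.
\end{abstract}

\section{Introduction}

\noindent{\bf POMDPs with limit-average payoff.}
A \emph{partially observable Markov decision process (POMDP)} is a finite
probabilistic system driven by a controller that sees only an observation of
the current state.
Each step earns a reward in $[0,1]$, and the \emph{limit-average payoff} of
a play is the long-run average of these rewards.

\para{Almost-sure semantics.}
Instead of optimizing the expected payoff, one may require that a constraint
on the payoff hold with probability~$1$.
The \emph{qualitative} constraint asks for payoff~$1$, and a
\emph{quantitative} constraint asks for payoff above a threshold such as
$\frac12$.

\para{Previous results.}
The main theorem of Chatterjee and Chmel\'ik~\cite[Theorems~2 and~3]{CC13}
concerns the qualitative constraint in a POMDP with states $S$ and actions
$\act$.
If some finite-memory strategy wins almost surely, then one with
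$2^{3|S|+|\act|}$ memory states does.
Exponential memory can be necessary, and remembering only the \emph{belief}
(the set of possible current states) is not enough.
The decision problem is solvable in time $2^{O(|S|+|\act|)}$ and is
EXPTIME-complete.
They also show that the problem is undecidable for infinite-memory
strategies, and for quantitative constraints.

Their proof of the upper bounds takes sixteen lemmas and has three stages.
First, a given strategy is collapsed to one that stores the belief, a set of
winning states, a set of recurrent states and a set of actions.
Second, the POMDP is turned into an exponential \emph{belief-observation}
POMDP, and strategies are translated in both directions.
Third, that POMDP is solved by a safety fixpoint followed by a nested
reachability fixpoint.

Chatterjee, Chmel\'ik and Tracol~\cite{CCT16} use the same scheme for parity
objectives.
These include coB\"uchi objectives, which under finite memory are equivalent
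to the qualitative constraint.
Chatterjee, Chmel\'ik, Gupta and Kanodia~\cite{CCGK15} keep the scheme, but
observe that in the coB\"uchi case the memory can be trimmed to the belief
and one recurrence bit for each state in it.
A bound of $3^{|S|}$ is thus implicit in their work.
Chatterjee, Doyen, Nain and Vardi~\cite{CDNV14} take another route, which
also covers games, through three-player games and alternating tree automata.

\para{Our contributions.}
What is new here is the proof.
\begin{enumerate}
\item \emph{(Qualitative constraint, finite memory).}
We prove the main theorem of~\cite{CC13} in full
(Theorems~\ref{thm:strategy} and~\ref{thm:complexity}; see
Table~\ref{tab:bounds}).
The upper bounds take four one-paragraph lemmas and rely only on textbook
facts about finite Markov chains.
For hardness we start, as~\cite{CC13} does, from the known hardness of safety
objectives.
\item \emph{(Undecidability).}
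We obtain both undecidability theorems of~\cite{CC13} from one reduction
(Theorems~\ref{thm:quant} and~\ref{thm:inf}).
This part is independent of the first.
\end{enumerate}

\smallskip\noindent{\em Technical contributions.}
Two observations remove the three stages.
First, we describe a memory state $m$ only by recording, for each state $s$,
whether $(s,m)$ is unreachable, transient or recurrent.
A belief depends on the history and must be tracked alongside the strategy,
whereas this labeling depends on $m$ alone.
Replacing $m$ by its labeling is therefore just a graph homomorphism, and
reachability does the work of both the belief and the winning set.
Second, the properties of the resulting set of labelings that make it win are
\emph{monotone} in the set.
So there is a largest set with these properties, deletion finds it, and it
can be played directly.
No auxiliary POMDP is built, and the memory bound needs no argument separate
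from the correctness of the algorithm.

Several ingredients are borrowed.
Merging memory states according to their recurrent states is the idea
of~\cite{CC13,CCT16}, and our local conditions are relatives of the
\emph{enabled} actions of~\cite{CC13}.
Deleting losing positions and then playing all remaining actions at random is
the standard method for almost-sure reachability under partial
observation~\cite{CDHR07,BGB12}.
Labelings compared by inequalities along transitions resemble the level
rankings of Kupferman and Vardi~\cite{KV01}.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & Proof in~\cite{CC13} & This proof\\
\midrule
Memory & $2^{3|S|+|\act|}$ & $3^{|S|}$\\
Time & $2^{O(|S|+|\act|)}$ & $2^{O(|S|)}\cdot|\act|$\\
\bottomrule
\end{tabular}
\caption{Upper bounds for the qualitative constraint under finite memory.}
\label{tab:bounds}
\end{table}

\section{Definitions}

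We use the model of~\cite{CC13}.
We write $\distr(X)$ for the set of probability distributions on $X$, and
$\supp(d)$ for the support of a distribution $d$.

\begin{definition}[POMDP]
A \emph{POMDP} $G=(S,\act,\delta,\obs,\gamma,s_0)$ has finite sets $S$ of
states, $\act$ of actions and $\obs$ of observations, a transition function
$\delta:S\times\act\to\distr(S)$, an observation function
$\gamma:S\to\obs$, and an initial state $s_0$.
It comes with a reward function $\reward:S\times\act\to[0,1]$.
\end{definition}

We write $s\step{a}t$ if $\delta(s,a)(t)>0$.
Unused observations are discarded, so $|\obs|\le|S|$.
We do not require $s_0$ to have an observation of its own; adding a fresh
initial state would arrange this without affecting anything below.

\para{Plays and beliefs.}
A \emph{play} is a sequence $s_0a_0s_1a_1\ldots$ with
$s_i\step{a_i}s_{i+1}$ for all $i$.
A prefix ending in $s_n$ produces the \emph{history}
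$\rho=\gamma(s_0)a_0\ldots a_{n-1}\gamma(s_n)$.
The \emph{belief} $\belief(\rho)$ is the set of last states of the prefixes
that produce~$\rho$.

\begin{definition}[Strategies]
A \emph{strategy} $\sigma=(\sigma_u,\sigma_n,M,m_0)$ has a countable memory
set $M$, an initial memory $m_0$, an action selection
$\sigma_n:M\to\distr(\act)$, and a memory update
$\sigma_u:M\times\obs\times\act\to\distr(M)$.
In state $s$ with memory $m$, an action $a$ is drawn from $\sigma_n(m)$, the
next state $t$ from $\delta(s,a)$, and the next memory from
$\sigma_u(m,\gamma(t),a)$.
The strategy is \emph{finite-memory} if $M$ is finite, and
\emph{belief-based} if its memory is the current belief.
\end{definition}

We say that $\sigma$ \emph{plays $a$ at $m$} if $a\in\supp(\sigma_n(m))$.

\para{Objectives.}
The payoff of a play is
$\limavg=\liminf_{n\to\infty}\frac1n\sum_{i<n}\reward(s_i,a_i)$.
The objectives $\limavgone$ and $\limavghalf$ are the sets of plays with
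payoff $1$ and with payoff greater than $\frac12$, respectively.
A strategy is \emph{almost-sure winning} for an objective if it gives that
objective probability~$1$.

\para{Markov chains.}
A finite-memory strategy $\sigma$ induces a finite Markov chain $\chain$ on
$S\times M$, started in $(s_0,m_0)$.
Its graph has an edge $(s,m)\to(t,m')$ iff, for some action $a$ played at
$m$, we have $s\step{a}t$ and $m'\in\supp(\sigma_u(m,\gamma(t),a))$.
A vertex is \emph{reachable} if there is a path to it from $(s_0,m_0)$.
It is \emph{recurrent} if it lies in a bottom strongly connected component.
We use three standard properties of finite Markov chains.
\begin{itemize}
\item \emph{Property 1.} Every vertex has a path to a recurrent vertex, and
every successor of a recurrent vertex is recurrent.
\item \emph{Property 2.} If every reachable vertex has a path to a set $T$,
then $T$ is visited almost surely.
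\item \emph{Property 3.} Started in a recurrent vertex, the chain almost
surely visits that vertex with positive limiting frequency.
\end{itemize}

\begin{lemma}\label{lem:rec}
Let $\sigma$ be a finite-memory almost-sure winning strategy for
$\limavgone$.
If $(s,m)$ is reachable and recurrent and $\sigma$ plays $a$ at $m$, then
$\reward(s,a)=1$.
\end{lemma}
\begin{proof}
The chain visits $(s,m)$ with positive probability.
Given that it does, Property~3 and the law of large numbers show that, almost
surely, the steps that play $a$ from $(s,m)$ have a positive limiting
frequency $p$.
The payoff is then at most $1-p\,(1-\reward(s,a))$, so $\reward(s,a)=1$.
\end{proof}

\section{Finite-memory strategies with Qualitative Constraint}

In this section a strategy is \emph{winning} if it is almost-sure winning for
$\limavgone$.
We first give the examples that bound the memory from below.
We then characterize finite-memory winning by certificates, and finally show
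how to compute them.

\subsection{Belief is not sufficient}

The first example is a three-state version of those in~\cite{CC13}.
The second uses the familiar task of recalling the $n$-th last letter of a
word.

\begin{example}\label{ex:belief}\rm
The initial state $z$ has reward $0$ and its own observation.
The states $x,y$ have reward $1$ and share an observation.
From $z$, both actions $a,b$ lead uniformly to $\{x,y\}$.
Action $a$ leads from $x$ to $y$, and action $b$ from $y$ to $x$.
Action $b$ in $x$ and action $a$ in $y$ lead uniformly to $\{x,y,z\}$.

Outside $z$ the belief is always $\{x,y\}$, so a belief-based strategy
induces a chain on $\{x,y,z\}$.
By symmetry, suppose that it plays $a$ at the belief $\{x,y\}$.
Then $x\to y\to z$ is a path, so $z$ is recurrent, and by
Lemma~\ref{lem:rec} the strategy is not winning.
Now consider the strategy that alternates $a$ and $b$, storing the next
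action.
In its chain the set $\{(x,a),(y,b)\}$ is closed and has reward~$1$, and
every other vertex has an edge into this set.
By Property~2 this strategy is winning.\qed
\end{example}

\begin{example}\label{ex:memory}\rm
Fix $n\ge1$.
The actions are $0$ and $1$.
The $4n+7$ states are $s_0$, $(\mathsf{wait},b)$, $(k,c,b)$, $q_c$,
$\mathsf{win}$ and $\mathsf{lose}$, where $b,c\in\{0,1\}$ and $1\le k\le n$.
The states $(\mathsf{wait},b)$ and $(k,c,b)$ show the observation $b$, the
states $q_0,q_1$ both show ``?'', and the other three have their own
observations.
Whatever the action, with a fresh uniformly random bit $b'$:
\begin{itemize}
\item $s_0$ and $(\mathsf{wait},b)$ move to $(\mathsf{wait},b')$ or
$(1,b',b')$, each with probability $\frac12$;
\item $(k,c,b)$ moves to $(k+1,c,b')$ if $k<n$, and to $q_c$ if $k=n$.
\end{itemize}
In $q_c$, action $c$ leads to $\mathsf{win}$ and the other action to
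$\mathsf{lose}$.
Both are absorbing.
The reward is $1$ in $\mathsf{win}$ and $0$ elsewhere.

Thus the controller almost surely sees a word of at least $n$ bits followed
by ``?'', and it must then name the $n$-th last bit.
Every such word is possible.
Storing the last $n$ bits is winning.
Conversely, a strategy with fewer than $2^n$ memory states has a memory state
$m$ that is possible after two different words $u,v\in\{0,1\}^n$, say with
$u_j\ne v_j$.
Either word may be followed by $j-1$ zeros and ``?'', and the correct answers
are then $u_j$ and $v_j$.
From $m$ the strategy has the same distribution of answers in both cases, so
it reaches $\mathsf{lose}$ with positive probability.\qed
\end{example}

\subsection{Strategy complexity}

A \emph{labeling} is a function $f:S\to\{0,1,2\}$.
It should be read as a promise about the current state $s$: label $0$
promises nothing, label $1$ promises that label $2$ will be reached, and
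label $2$ promises reward $1$ forever.
A labeling $g$ is an \emph{$(a,o)$-successor} of $f$ if
\[
g(t)\ge f(s)\qquad\text{whenever } s\step{a}t \text{ and } \gamma(t)=o .
\]
Let $\F$ be a set of labelings.
An action $a$ is \emph{$\F$-allowed} at $f\in\F$ if
\begin{enumerate}
\item[(A1)] $\reward(s,a)=1$ for every $s$ with $f(s)=2$; and
\item[(A2)] for every observation $o$, some $(a,o)$-successor of $f$ lies in
$\F$.
\end{enumerate}
The graph $H_\F$ has vertex set $S\times\F$.
It has an edge $(s,f)\to(t,g)$ iff, for some action $a$ that is $\F$-allowed
at $f$, we have $s\step{a}t$ and $g$ is an $(a,\gamma(t))$-successor of $f$.
The \emph{level} of a vertex $(s,f)$ is $f(s)$.
By construction, levels never decrease along edges.

\begin{definition}[Certificates]
A labeling $f\in\F$ is \emph{good for $\F$} if some action is $\F$-allowed at
$f$, and every vertex $(s,f)$ of level $1$ has a path in $H_\F$ to a vertex
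of level~$2$.
The set $\F$ is a \emph{certificate} if all its members are good for $\F$.
A certificate is \emph{winning} if it contains a labeling $f_0$ with
$f_0(s_0)\ge1$.
\end{definition}

\begin{lemma}\label{lem:sound}
If $\F$ is a winning certificate, then there is a winning strategy with
memory set $\F$.
\end{lemma}
\begin{proof}
Start with memory $f_0$.
At memory $f$, play uniformly among the $\F$-allowed actions.
After such an action $a$ and an observation $o$, move uniformly to an
$(a,o)$-successor of $f$ in $\F$, which exists by~(A2).
(The update for other actions is arbitrary.)
The graph of the induced chain is $H_\F$.
The chain starts at level at least $1$ and levels never decrease, so every
reachable vertex has a path to level~$2$.
By Property~2 the chain almost surely reaches level~$2$.
It then stays at level~$2$, where every reward is $1$ by~(A1).
\end{proof}

\begin{lemma}\label{lem:complete}
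If there is a finite-memory winning strategy $\sigma$, then there is a
winning certificate.
\end{lemma}
\begin{proof}
For each memory state $m$ of $\sigma$ define
\[
f_m(s)=
\begin{cases}
0 & \text{if $(s,m)$ is not reachable in $\chain$,}\\
1 & \text{if it is reachable and not recurrent,}\\
2 & \text{if it is reachable and recurrent,}
\end{cases}
\]
and let $\F=\{f_m\mid m\in M\}$.
Clearly $f_{m_0}(s_0)\ge1$.
Suppose that $\sigma$ plays $a$ at $m$.
Take any observation $o$ and any $m'\in\supp(\sigma_u(m,o,a))$.
Whenever $s\step{a}t$ and $\gamma(t)=o$, the chain has the edge
$(s,m)\to(t,m')$.
Reachability and recurrence both pass along edges, so $f_{m'}(t)\ge f_m(s)$.
Thus $f_{m'}$ is an $(a,o)$-successor of $f_m$.
This gives~(A2), and Lemma~\ref{lem:rec} gives~(A1), so $a$ is $\F$-allowed
at $f_m$.
It follows that the map $(s,m)\mapsto(s,f_m)$ sends edges of $\chain$ to
edges of $H_\F$.
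If $f_m(s)=1$, then by Property~1 the reachable vertex $(s,m)$ has a path to
a recurrent vertex, and the image of this path leads from $(s,f_m)$ to
level~$2$.
Hence every $f_m$ is good for $\F$.
\end{proof}

\begin{theorem}[Strategy complexity]\label{thm:strategy}
For POMDPs with $\limavgone$ objectives:
(1)~if some finite-memory strategy is almost-sure winning, then so is one
with at most $3^{|S|}\le 2^{3|S|+|\act|}$ memory states; and
(2)~such strategies may need $2^{\Omega(|S|)}$ memory states, and
belief-based strategies are not sufficient.
\end{theorem}
\begin{proof}
There are $3^{|S|}$ labelings, so (1) follows from
Lemmas~\ref{lem:complete} and~\ref{lem:sound}.
Examples~\ref{ex:belief} and~\ref{ex:memory} give~(2).
\end{proof}

\subsection{Computational complexity}

\noindent{\bf The algorithm.}
Let $\F_0$ be the set of all labelings, and let
\[
\F_{i+1}=\{f\in\F_i\mid f\text{ is good for }\F_i\}.
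\]
Stop when nothing is deleted, and call the final set $\F^*$.
Accept iff $f(s_0)\ge1$ for some $f\in\F^*$.
The algorithm consults only the relations $s\step{a}t$ and the pairs with
$\reward(s,a)=1$.
As usual, we do not count the time to read these off the input.

\begin{lemma}\label{lem:algo}
The set $\F^*$ is a certificate that contains every certificate, and it is
computed in time $2^{O(|S|)}\cdot|\act|$.
\end{lemma}
\begin{proof}
The stopping condition says that $\F^*$ is a certificate.
If $\F\subseteq\F'$, then every $\F$-allowed action is $\F'$-allowed and
$H_\F$ is a subgraph of $H_{\F'}$, so a labeling that is good for $\F$ is good
for $\F'$.
By induction, every certificate is therefore contained in every $\F_i$.
With $N=3^{|S|}$, there are at most $N+1$ rounds.
A round tests all tuples $(f,a,o,g)$, builds $H_{\F_i}$, and searches
backwards from level~$2$.
This takes $N^{O(1)}\cdot|\act|$ steps.
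\end{proof}

\noindent{\bf The lower bound.}
We use the following result, which goes back to Reif~\cite{Reif84} and is
stated for POMDPs in~\cite[Theorem~5]{CDH10}:
\emph{given a POMDP and a set $T$ of states, it is EXPTIME-hard to decide
whether some strategy keeps the play in $T$ with probability~$1$.}

Make the states outside $T$ absorbing with reward $0$, and give reward $1$ to
the states in $T$.
A play now has payoff $1$ iff it stays in $T$.
It remains to check that finite memory is no restriction here.
Let $\sigma$ be any strategy that stays in $T$ almost surely.
For each history $\rho$ of positive probability under $\sigma$, let $f_\rho$
be $2$ on $\belief(\rho)$ and $0$ elsewhere.
Let $\F$ consist of these labelings and the zero labeling.
Given $\rho$, every state of $\belief(\rho)$ has positive probability, so
$\belief(\rho)\subseteq T$ and (A1) holds for all actions.
An action $a$ that has positive probability after $\rho$ also satisfies~(A2):
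as $(a,o)$-successor take $f_{\rho ao}$ if $\belief(\rho ao)\neq\emptyset$,
and the zero labeling otherwise.
At the zero labeling every action is allowed, and no vertex has level~$1$.
So $\F$ is a winning certificate, and Lemma~\ref{lem:sound} gives a
finite-memory winning strategy.

\begin{theorem}[Computational complexity]\label{thm:complexity}
For POMDPs with $\limavgone$ objectives:
(1)~in time $2^{O(|S|)}\cdot|\act|$, and hence in time $2^{O(|S|+|\act|)}$,
one can decide whether a finite-memory almost-sure winning strategy exists
and construct one if so; and
(2)~the decision problem is EXPTIME-complete.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, such a strategy exists iff
some certificate is winning.
By Lemma~\ref{lem:algo} this holds iff $\F^*$ is winning, and then
Lemma~\ref{lem:sound} reads the strategy off $\F^*$.
Hardness was shown above.
\end{proof}

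\section{Finite-memory strategies with Quantitative Constraint}

This section and the next use one reduction.
It is a variant of the reduction from the value~$1$ problem in~\cite{CC13},
and the appeals to Fatou's lemma, the law of large numbers and the
Borel--Cantelli lemma also follow that paper.

A \emph{probabilistic finite automaton} $\aut=(S,\act,\delta,F,s_0)$ has
rational transition probabilities and a set $F$ of final states.
Let $\acc(w)$ be the probability that the word $w\in\act^*$ leads from $s_0$
into $F$, and let $\val(\aut)=\sup_w\acc(w)$.
It is undecidable whether $\val(\aut)>\frac12$~\cite{Paz71}, and it is
undecidable whether $\val(\aut)=1$~\cite{GO10}.

\para{Reduction.}
The POMDP $G_\aut$ has states $S\cup\{\good,\bad\}$, actions
$\act\cup\{\$\}$, initial state $s_0$, and a single observation.
An action of $\act$ acts on $S$ as in $\aut$, and leaves $\good$ and $\bad$
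in place.
The action $\$$ leads from $F$ to $\good$, from $S\setminus F$ to $\bad$, and
from $\good$ and $\bad$ to $s_0$.
The reward is $1$ in $\good$ and $0$ elsewhere.

Fix $a\in\act$.
For $w\in\act^*$ and $k\ge1$, define the \emph{block}
$B(w,k)=w\,\$\,a^{k-1}\,\$$.
Played from $s_0$, it spends $|w|+1$ steps in $S$, then $k$ steps in $\good$
(with probability $\acc(w)$) or in $\bad$ (otherwise), and returns to $s_0$.

\begin{lemma}\label{lem:value}
Under every strategy in $G_\aut$, the expected payoff is at most
$\val(\aut)$.
\end{lemma}
\begin{proof}
With a single observation, the actions are drawn without regard to the
states.
Condition on the first $i$ actions.
If they contain an even number of $\$$, then $s_i\in S$.
Otherwise $s_i=\good$ with probability $\acc(w)$, where $w$ is the longest
$\$$-free word played immediately before the last $\$$.
So every step has expected reward at most $\val(\aut)$, and Fatou's lemma
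gives the claim.
\end{proof}

\begin{theorem}\label{thm:quant}
The existence of an almost-sure winning strategy for $\limavghalf$ is
undecidable, both for finite-memory and for arbitrary strategies.
\end{theorem}
\begin{proof}
If any strategy in $G_\aut$ is almost-sure winning, then its expected payoff
exceeds $\frac12$, so $\val(\aut)>\frac12$ by Lemma~\ref{lem:value}.
Conversely, let $\acc(w)>\frac12$.
Repeating $B(w,k)$ forever is a finite-memory strategy.
The blocks are independent and of equal length, so by the law of large
numbers the payoff is almost surely $k\cdot\acc(w)/(|w|+1+k)$.
This exceeds $\frac12$ for large $k$.
\end{proof}

\section{Infinite-memory strategies with Qualitative Constraint}

\begin{theorem}\label{thm:inf}
The existence of an almost-sure winning strategy for $\limavgone$, with no
restriction on memory, is undecidable.
\end{theorem}
\begin{proof}
If $G_\aut$ has such a strategy, then $\val(\aut)=1$ by
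Lemma~\ref{lem:value}.
Conversely, let $\val(\aut)=1$ and choose words $w_1,w_2,\ldots$ with
$\acc(w_i)\ge1-2^{-i}$.
Put $L_i=\sum_{j\le i}(|w_j|+1)$ and $k_i=i\cdot L_{i+1}$, and play
$B(w_1,k_1)B(w_2,k_2)\cdots$.
By the Borel--Cantelli lemma, almost surely only finitely many blocks visit
$\bad$, so the total number $C$ of steps spent in $\bad$ is finite.
At any moment of block $i+1$, at least $k_i$ steps have passed, and at most
$C+L_{i+1}$ of them had reward $0$.
The average reward is thus at least $1-(C+1)/i$, which tends to~$1$.
\end{proof}

\section{Conclusion}

A finite-memory strategy that achieves limit-average payoff $1$ almost surely
can be summarized by three-valued labelings of the states, one for each
memory state.
The conditions that make such a set of labelings a winning strategy survive
when the set is enlarged.
The exponential memory bound and the exponential-time algorithm
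of~\cite{CC13} both follow from these two facts.

\begin{thebibliography}{99}

\bibitem{BGB12}
C.~Baier, M.~Gr\"o{\ss}er, and N.~Bertrand.
Probabilistic $\omega$-automata.
\emph{Journal of the ACM}, 59(1), 2012.

\bibitem{CC13}
K.~Chatterjee and M.~Chmel\'ik.
POMDPs under probabilistic semantics.
In \emph{UAI}, 2013.
Theorem numbers refer to the full version, arXiv:1308.4846.

\bibitem{CCGK15}
K.~Chatterjee, M.~Chmel\'ik, R.~Gupta, and A.~Kanodia.
Qualitative analysis of POMDPs with temporal logic specifications for
robotics applications.
In \emph{ICRA}, 2015. arXiv:1409.3360.

\bibitem{CCT16}
K.~Chatterjee, M.~Chmel\'ik, and M.~Tracol.
What is decidable about partially observable Markov decision processes with
$\omega$-regular objectives.
\emph{Journal of Computer and System Sciences}, 82(5), 2016. arXiv:1309.2802.

\bibitem{CDH10}
K.~Chatterjee, L.~Doyen, and T.~A. Henzinger.
Qualitative analysis of partially-observable Markov decision processes.
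In \emph{MFCS}, 2010.
Theorem numbers refer to arXiv:0909.1645.

\bibitem{CDHR07}
K.~Chatterjee, L.~Doyen, T.~A. Henzinger, and J.-F. Raskin.
Algorithms for omega-regular games with imperfect information.
\emph{Logical Methods in Computer Science}, 3(3), 2007.

\bibitem{CDNV14}
K.~Chatterjee, L.~Doyen, S.~Nain, and M.~Y. Vardi.
The complexity of partial-observation stochastic parity games with
finite-memory strategies.
In \emph{FoSSaCS}, 2014. arXiv:1401.3289.

\bibitem{GO10}
H.~Gimbert and Y.~Oualhadj.
Probabilistic automata on finite words: Decidable and undecidable problems.
In \emph{ICALP}, 2010.

\bibitem{KV01}
O.~Kupferman and M.~Y. Vardi.
Weak alternating automata are not that weak.
\emph{ACM Transactions on Computational Logic}, 2(3), 2001.

\bibitem{Paz71}
A.~Paz.
\emph{Introduction to Probabilistic Automata}.
Academic Press, 1971.

\bibitem{Reif84}
J.~H. Reif.
The complexity of two-player games of incomplete information.
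\emph{Journal of Computer and System Sciences}, 29(2), 1984.

\end{thebibliography}
\end{document}
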